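\documentclass[12pt,reqno]{amsart}
\usepackage[left=3cm,top=2cm,right=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,float,algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title[Spectral Clustering with Uninformative Eigenvectors]{Spectral Clustering of Geometric Graphs with Uninformative Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

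\begin{abstract}
In the dense soft geometric block model with $k\ge2$ communities, the leading eigenvectors of the adjacency matrix often converge to functions of the latent position alone. Existing spectral algorithms therefore look for informative eigenvectors deeper in the spectrum. We ask whether the leading eigenvectors have really lost the communities, and we show that they have not. At scale $n^{-1/2}$, their embedding splits into $k$ random sheets, one for each community. For the geometric block model on the circle, single linkage on the three leading eigenvectors recovers all communities exactly, however deep the informative eigenvalue lies, and it fails if the almost constant Perron vector is left out. In dimension $d$, the $2d+1$ leading eigenvectors give weak consistency for hard kernels and an explicit limiting loss, better than chance, for soft kernels. In both cases one round of voting gives strong consistency. The sheets can be told apart because a planar Gaussian process of Brownian regularity does not hit points.
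\end{abstract}

\maketitle

\section{Introduction and Main Results}

A common way to understand a large table of pairwise relations is to turn it into a picture in a few dimensions and to read groups off the picture. Spectral clustering does this for graphs. Each vertex is mapped to its entries in a few leading eigenvectors, and the resulting points are grouped by a metric procedure, usually $k$-means. For the stochastic block model, Lei and Rinaldo~\cite{LR} proved that this recovers the planted communities under mild conditions.

The situation changes when the vertices also have hidden positions that affect their connections. Galhotra, Mazumdar, Pal and Saha~\cite{GMPS} showed that the communities of the geometric block model can be found by counting triangles. P\'ech\'e and Perchet~\cite{PP} gave conditions under which the second eigenvector of a block model withstands a geometric perturbation. When the geometry is strong, however, the leading eigenvectors describe where the vertices are. Avrachenkov, Bobu and Dreveton~\cite{ABD} discovered that two communities may still be read from an \emph{informative} eigenvector further down the spectrum. Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg~\cite{AAHMS} extended this to $k$ communities. Recently, Avrachenkov, Sibemberg and Van Werde~\cite{ASV} treated general latent spaces and sparser graphs, for intra- and intercommunity kernels that are proportional. Their algorithm needs only a spectral window that contains the informative eigenvalue.

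All of these spectral guarantees require an informative eigenvector to be among those used. The others are regarded as carrying no information about the labels; see \cite[Remark~1]{ABD} and \cite[Example~1.1]{AAHMS}. This paper addresses the following question.
\begin{quote}
\emph{If we are given only the leading eigenvectors, and all of them are geometric, can the communities still be recovered?}
\end{quote}
We first describe the model and give an informal answer. Precise statements are in Section~\ref{sec:statement}.

\subsection{Soft Geometric Block Model}
Fix $d\ge1$ and $k\ge2$, and let $n$ be a multiple of $k$. Let $\T^d=\R^d/\mathbb{Z}^d$, with the $\ell_\infty$ distance $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm. An assignment $\sigma\colon[n]\to[k]$ splits the vertices into $k$ communities of size $n/k$, and the positions $X_1,\dots,X_n$ are independent and uniform in $\T^d$. In the Soft Geometric Block Model (SGBM), edges are independent given the positions. The edge $\{i,j\}$ has probability $F_{in}(X_i-X_j)$ if $\sigma_i=\sigma_j$, and $F_{out}(X_i-X_j)$ otherwise. The functions $F_{in},F_{out}\colon\T^d\to[0,1]$ depend only on $\|x\|$ and do not change with $n$. Their integrals are $\mu_{in}$ and $\mu_{out}$.

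We call the model \emph{hard} if both functions take values in $\{0,1\}$ almost everywhere, and \emph{soft} otherwise. The Geometric Block Model (GBM) is the hard model
\[
F_{in}(x)=1(\|x\|\le r_{in}),\qquad F_{out}(x)=1(\|x\|\le r_{out}),\qquad 0<r_{out}<r_{in}<\tfrac12 .
\]

Let $A$ be the adjacency matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. The loss $\ell(\sigma,\hat\sigma)$ is the proportion of misclassified vertices, minimized over permutations of the labels. An estimator is \emph{weakly consistent} if its loss tends to $0$ in probability. It is \emph{strongly consistent} if its loss equals $0$ asymptotically almost surely (a.a.s.). The known result for this model reads as follows.

\begin{theorem}\cite{ABD,AAHMS}
Let $\mu_{in}>\mu_{out}>0$. Under conditions on the Fourier coefficients of $F_{in}$ and $F_{out}$, applying $k$-means to the $k-1$ eigenvectors with eigenvalues nearest to $\lambda_*=n(\mu_{in}-\mu_{out})/k$ is weakly consistent. A majority vote makes it strongly consistent.
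\end{theorem}

We say that \emph{the geometry leads} if, in the limit, $v_1$ is constant and $v_2,\dots,v_{2d+1}$ span the first sines and cosines of the $d$ coordinates. The limit of these eigenvectors then does not involve $\sigma$ at all.

\begin{theorem}\label{thm:informal}
Suppose that the geometry leads, and that the kernels satisfy a regularity and a nondegeneracy condition, both of which hold for every GBM.
\begin{itemize}
\item[(a)] For the GBM on the circle, single linkage on $v_1,v_2,v_3$ is strongly consistent for every $k$. On $v_2,v_3$ alone it a.a.s.\ fails to return the communities.
\item[(b)] In every dimension, an estimator computed from $v_1,\dots,v_{2d+1}$ is weakly consistent if the model is hard. If the model is soft, its loss converges in distribution to an explicit random variable that is almost surely smaller than $1-1/k$.
\item[(c)] If $\mu_{in}>\mu_{out}$, one weighted vote among neighbors gives strong consistency in both cases.
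\end{itemize}
\end{theorem}

Here is the reason for (a). The points $\sqrt n\,(v_1(i),v_2(i),v_3(i))$ lie near a circle in $\R^3$. Two vertices at the same position but in different communities have different neighborhoods. Their images agree on average, but sampling fluctuations move them about $n^{-1/2}$ apart. Two consecutive vertices of the same community have almost the same neighborhood, so they share their fluctuation, and their images are only $O(\log n/n)$ apart. The circle is therefore a bundle of $k$ densely sampled strands. The offset between two strands has two components normal to the circle, and it behaves like a planar Brownian motion. Such a motion does not hit points, so the strands do not touch. Without $v_1$ there is one normal component, and the strands cross.

The two normal components are the Perron entry and the length of the row. These are the quantities that the normalizations of Jin~\cite{Jin} and of Ng, Jordan and Weiss~\cite{NJW} divide out. For $d\ge2$ the strands become sheets, which may intersect and are no longer densely sampled. We magnify the same two components, and follow the sheets along paths that avoid the intersections. For soft kernels, the sheets are also blurred by edge noise of the same order as their separation. This noise can be averaged out by reading the two components as one complex number.

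Several ingredients come from earlier work. Gaussian fluctuations of the spectral projections of sampled kernels were studied by Koltchinskii~\cite{Kol}, and entrywise expansions of eigenvectors by Abbe, Fan, Wang and Zhong~\cite{AFWZ} and by Tang and Cape~\cite{TC}. We prove the version we need, which follows both sources of randomness uniformly over the vertices for discontinuous kernels. Clustering a spectral embedding of a geometric graph by connectivity appears in~\cite{ASV}, where the separation is macroscopic and comes from the informative eigenvector. Our proof that the strands do not touch adapts the covering argument of Talagrand~\cite{Tal} and of Dalang, Mueller and Xiao~\cite{DMX}. Recovering the centers of a mixture from its moments is classical; see~\cite{Lin}.

We now give the algorithms that correspond to the three parts of Theorem~\ref{thm:informal}.

\begin{algorithm}[H]
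\caption{Single linkage on the leading eigenvectors}\label{alg:link}
\begin{algorithmic}[1]
\REQUIRE Eigenvectors $v_1,\dots,v_m$, number of communities $k$.
\STATE Let $\mathbf p_i=\sqrt n\,(v_1(i),\dots,v_m(i))$, and place each vertex in its own cluster.
\STATE Until $k$ clusters remain, merge two clusters that minimize the smallest distance $|\mathbf p_i-\mathbf p_j|$ between their members.
\end{algorithmic}
\end{algorithm}

For the other two algorithms, put
\begin{equation}\label{eq:coords}
u_i=\sqrt n\,|v_1(i)|,\quad y_i=\sqrt n\,\big(v_2(i),\dots,v_{2d+1}(i)\big),\quad
\zeta_i=\sqrt n\,B\begin{pmatrix}u_i-1\\ |y_i|/\sqrt{2d}-1\end{pmatrix}.
\end{equation}
The $2\times2$ matrix $B$ is the identity for hard models. For soft models it is determined by the kernels, through~\eqref{eq:Sigma} below. We identify $\R^2$ with $\mathbb C$, and we set $\rho=n^{-1/(4d+4)}$ and $h=1/\log n$.

\begin{algorithm}[H]
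\caption{Sheet tracking}\label{alg:sheet}
\begin{algorithmic}[1]
\REQUIRE Eigenvectors $v_1,\dots,v_{2d+1}$, number of communities $k$, matrix $B$.
\STATE Let $\omega_{ij}=(1-|y_i-y_j|/\rho)_+$. For each $i$, use Newton's identities to find the multiset $\mathcal C_i$ of $k$ complex numbers such that
\[
\frac1k\sum_{w\in\mathcal C_i}w^q=\frac{\sum_j\omega_{ij}\zeta_j^q}{\sum_j\omega_{ij}},\qquad q=1,\dots,k.
\]
\STATE Let $\delta_i$ be the least distance between two members of $\mathcal C_i$. Call $i$ \emph{good} if $\delta_i>2h$.
\STATE Form a graph $H$ on the pairs $(i,w)$ with $i$ good and $w\in\mathcal C_i$. Join $(i,w)$ to $(j,w')$ if $|y_i-y_j|\le\rho$ and $|w-w'|\le h$.
\STATE Let $H_1,\dots,H_k$ be the largest components of $H$. Let $\cG$ be the set of vertices $i$ that have exactly one pair $(i,w_{ia})$ in each $H_a$.
\STATE Return $\hat\sigma_i=\argmin_a|\zeta_i-w_{ia}|$ for $i\in\cG$, and $\hat\sigma_i=1$ for $i\notin\cG$.
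\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Sheet tracking with a weighted vote}\label{alg:vote}
\begin{algorithmic}[1]
\REQUIRE Adjacency matrix $A$ and the quantities computed by Algorithm~\ref{alg:sheet}.
\STATE For $j\in\cG$, let $\theta_j=\min\{1,(\delta_j/h-3)_+\}$ and $L_{ja}(w)=\prod_{b\ne a}\frac{w-w_{jb}}{w_{ja}-w_{jb}}$.
\STATE Return $\sigma'_i=\argmax_a\ \mathrm{Re}\sum_{j\in\cG}A_{ij}\,\theta_j\,L_{ja}(\zeta_j)$ for every $i$.
\end{algorithmic}
\end{algorithm}

\begin{example}
Take the parameters of \cite[Example~1.1]{AAHMS}, namely $d=1$, $k=4$, $r_{in}=0.43$ and $r_{out}=0.11$. The limits of $\lambda_j/n$ begin with $0.38$, then $0.186\ldots$ twice, then the informative value $0.16$ three times. So the geometry leads. For large $n$, Algorithm~\ref{alg:link} finds the four communities from $v_1,v_2,v_3$, without seeing any of $v_4,v_5,v_6$. If $r_{in}$ is fixed close enough to $r_{out}$, the informative eigenvalues lie as deep in the spectrum as we wish, and the same three eigenvectors still suffice. These statements are asymptotic. For the value $n=1000$ used in~\cite{AAHMS}, the scales $k\log n/n$ and $n^{-1/2}$ have not yet separated.
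\end{example}

Section~\ref{sec:statement} contains the formal statements. In Section~\ref{sec:limit} we find the limit of the magnified embedding, and in Section~\ref{sec:polar} we show that its sheets do not meet over a fixed circle. The algorithms are analyzed in Section~\ref{sec:consistency}, and Section~\ref{sec:final} lists some open questions.

\section{Statement of the main results}\label{sec:statement}

Write $\widehat f(z)=\int_{\T^d}f(x)e^{-2\pi\mathrm i\langle z,x\rangle}dx$ for $z\in\mathbb Z^d$, and let $e_1,\dots,e_d$ be the standard basis. Define
\begin{gather*}
F_0=\frac{F_{in}+(k-1)F_{out}}k,\qquad \Delta=\frac{F_{in}-F_{out}}k,\\
\alpha_0=\widehat F_0(0),\qquad\alpha_1=\widehat F_0(e_1),\qquad\beta=\widehat\Delta(0)=\lambda_*/n .
\end{gather*}
Let $\cS=\T^d\times[k]$ carry the uniform probability measure $P$, and let $S_i=(X_i,\sigma_i)$. Denote by $W(s,t)$ the edge probability between $s,t\in\cS$, and by $T$ the integral operator on $L^2(P)$ with kernel $W$. On functions that do not depend on the label, $T$ is convolution with $F_0$. On functions whose sum over the labels vanishes, it is convolution with $\Delta$. Hence each $z$ contributes the eigenvalue $\widehat F_0(z)$ once and the eigenvalue $\widehat\Delta(z)$ with multiplicity $k-1$, as in \cite[Theorem~2.1]{AAHMS}.

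Let $\kappa(x)=\frac1d\sum_{j=1}^d\cos2\pi x_j$. We use three conditions.
\begin{itemize}
\item[(i)] $F_{in}$ and $F_{out}$ have bounded variation as functions of $\|x\|$.
\item[(ii)] The geometry leads: $\alpha_0>\alpha_1>0$, $\widehat F_0(z)<\alpha_1$ for $z\notin\{0,\pm e_1,\dots,\pm e_d\}$, and $\widehat\Delta(z)<\alpha_1$ for all $z$.
\item[(iii)] The functions $1$, $R_0$ and $\kappa R_1$ are linearly independent in $L^2(\T^d)$, where $R_0$ and $R_1$ are defined by $\widehat R_l=\widehat\Delta/(\alpha_l-\widehat\Delta)$.
\end{itemize}
For the GBM and for its versions with edge probabilities below one, all three hold as soon as $\alpha_1>\beta$; see Lemma~\ref{lem:step}. Under (ii), the eigenspaces of $\alpha_0$ and $\alpha_1$ have the orthonormal bases
\[
\Phi_0=1,\qquad\Phi_1(x)=\sqrt2\,(\cos2\pi x_j,\ \sin2\pi x_j)_{j\le d}.
\]

To describe the edge noise, let $E_{ij}=A_{ij}-W(S_i,S_j)$ for $i\ne j$. Put $\gamma=(1/\alpha_0,\kappa/\alpha_1)^T$ and
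\begin{equation}\label{eq:Sigma}
\Sigma=\int_{\T^d}\frac{F_{in}(1-F_{in})+(k-1)F_{out}(1-F_{out})}k\,\gamma\gamma^T\,dx .
\end{equation}
In a soft model $\Sigma$ is positive definite, because the level sets of $\kappa$ are null, and we take $B=\Sigma^{-1/2}$. To describe the sampling noise, let $G^1,\dots,G^k$ be independent centered Gaussian processes, linear in $f\in L^2(\T^d)$, with
\[
\E\,G^a(f)^2=\frac1k\Big(\int f^2-\Big(\int f\Big)^2\Big).
\]

For a family of polynomially many random variables $\xi$, we write $\xi\prec r_n$ or $\xi=O_\prec(r_n)$ if, for every $\epsilon>0$, a.a.s.\ all of them satisfy $|\xi|\le n^\epsilon r_n$. Our first result shows that the labels are absent at first order and present at second order.

\begin{theorem}\label{thm:limit}
Assume (i) and (ii). There are a random orthogonal matrix $Q$ and a random function $Z_n\colon\cS\to\R^2$, the latter determined by the positions, with the following properties.
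\begin{itemize}
\item[(a)] $u_i=1+O_\prec(n^{-1/2})$ and $Qy_i=\Phi_1(X_i)+O_\prec(n^{-1/2})$.
\item[(b)] $\zeta_i=Z_n(S_i)+\varepsilon_i+O_\prec(n^{-1/2})$, where $\varepsilon_i=n^{-1/2}\sum_{j\ne i}E_{ij}B\gamma(X_i-X_j)$. In a hard model $\varepsilon_i=0$. In a soft model, the covariance of $\varepsilon_i$ given the positions is $I+O_\prec(n^{-1/2})$.
\item[(c)] The $\frac13$-H\"older norms of the functions $Z_n(\cdot,a)$ are bounded in probability. Moreover, $Z_n$ converges in distribution in $C(\cS)$ to a centered Gaussian field $Z$ with
\begin{equation}\label{eq:diff}
Z(x,a)-Z(x,b)=kB\,(G^a-G^b)\big(g(x-\cdot)\big),\qquad g=(R_0,\kappa R_1)^T .
\end{equation}
\end{itemize}
\end{theorem}

For $f\colon\cS\to\R^2$, let $\sep(f,x)=\min_{a\ne b}|f(x,a)-f(x,b)|$.

\begin{theorem}\label{thm:polar}
Assume (i)--(iii), and fix $x\in\T^d$ and $j\le d$. Almost surely, $\sep(Z,x+te_j)>0$ for all $t\in[0,1]$.
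\end{theorem}

We can now state Theorem~\ref{thm:informal} formally. The statement for the circle also covers the radii for which the geometry does not lead.

\begin{theorem}\label{thm:circle}
Consider the GBM with $d=1$. Fix $m\ge3$ if $\alpha_1>\beta$, $m\ge k$ if $\alpha_1<\beta$, and $m\ge k+2$ if $\alpha_1=\beta$. There is a constant $C$ such that the following hold a.a.s.
\begin{itemize}
\item[(a)] The points $\mathbf p_i$ of each community are connected by steps of length at most $C\log n/n$ within that community.
\item[(b)] Points of different communities are more than $n^{-1/2}/\log n$ apart. Together with (a), this implies that Algorithm~\ref{alg:link} returns the communities exactly.
\item[(c)] If $\alpha_1>\beta$, single linkage on $v_2,v_3$ alone does not return the communities.
\end{itemize}
\end{theorem}

In particular, when $\alpha_1>\beta$ not even $k$ has to be known. With $m=3$, the communities are the connected components of the relation $|\mathbf p_i-\mathbf p_j|\le n^{-3/4}$.

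\begin{theorem}\label{thm:general}
Let $d\ge1$ and $k\ge2$, and assume (i)--(iii).
\begin{itemize}
\item[(a)] If the model is hard, Algorithm~\ref{alg:sheet} is weakly consistent.
\item[(b)] If the model is soft, the loss of Algorithm~\ref{alg:sheet} converges in distribution to
\begin{equation}\label{eq:loss}
1-\frac1k\int_{\T^d}\int_{\R^2}\max_{a\in[k]}\varphi\big(w-Z(x,a)\big)\,dw\,dx,
\end{equation}
where $\varphi$ is the standard Gaussian density on $\R^2$. Almost surely, this number lies strictly between $0$ and $1-1/k$.
\item[(c)] If $\mu_{in}>\mu_{out}$, Algorithm~\ref{alg:vote} is strongly consistent, for hard and soft models alike.
\end{itemize}
\end{theorem}

These results do not rely on unlimited numerical precision. The proofs are unchanged if each number $\sqrt n\,v_j(i)$ is known only up to an error of $1/n$.

\section{The limiting embedding of the SGBM}\label{sec:limit}

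In this section we prove Theorem~\ref{thm:limit}. Let
\[
G_n=\sqrt n\Big(\frac1n\sum_{i=1}^n\delta_{S_i}-P\Big),\qquad G(f)=\sum_{a=1}^kG^a\big(f(\cdot,a)\big).
\]
By the central limit theorem in each community, $G_n(f)$ converges in distribution to $G(f)$, jointly for finitely many bounded functions $f$.

Write $W_s=W(s,\cdot)$. Under (i), each of $F_{in}$ and $F_{out}$ is almost everywhere a mixture of indicators of cubes with respect to a finite signed measure. A translation by $x$ therefore changes it by $O(\|x\|)$ in $L^1$, and so
\begin{equation}\label{eq:modulus}
\|W_{(x,a)}-W_{(x',a)}\|_{L^2(P)}^2\le C\|x-x'\|.
\end{equation}

We also need the convergence of the eigenvalues, which follows from the moment method used in~\cite{ABD,AAHMS}. For fixed $q\ge3$, all but $O(n^{q-1})$ of the $q$-tuples of vertices have distinct entries, and disjoint tuples are independent. Thus $\tr(A/n)^q$ has mean $\tr T^q+O(1/n)$ and variance $O(1/n)$. The measures $\sum_j(\lambda_j/n)^4\delta_{\lambda_j/n}$ on $[-1,1]$ then converge weakly, in probability, to the corresponding measure for $T$. Consequently, away from $0$ the eigenvalues of $A/n$ converge in probability to those of $T$, with multiplicities.

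\begin{lemma}\label{lem:expansion}
Assume (i). Let $\alpha>0$ be an eigenvalue of $T$ of multiplicity $r$, and let $\Phi\colon\cS\to\R^r$ list an orthonormal basis of its eigenspace. Let $V$ be the $n\times r$ matrix of those eigenvectors $v_j$ for which $\lambda_j/n\to\alpha$, with rows $V_1,\dots,V_n$. There are a random orthogonal matrix $Q$ and a function $\Xi_n\colon\cS\to\R^r$, the latter determined by the positions, such that
\begin{equation}\label{eq:expansion}
\sqrt n\,QV_i=\Phi(S_i)+\frac{\Xi_n(S_i)+\eta_i}{\sqrt n}+O_\prec\Big(\frac1n\Big),\qquad
\eta_i=\frac1{\alpha\sqrt n}\sum_{j\ne i}E_{ij}\Phi(S_j)\prec1 .
\end{equation}
The $\frac13$-H\"older norm of $\Xi_n$ is bounded in probability. Jointly for finitely many $\alpha$, the field $\Xi_n$ converges in distribution in $C(\cS)$ to
\begin{equation}\label{eq:Xi}
\Xi(s)=G\big(K(s,\cdot)\Phi\big),\qquad K(s,t)=\cR(s,t)-\tfrac12\Phi(s)\cdot\Phi(t),
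\end{equation}
where $\cR$ is the bounded kernel defined in~\eqref{eq:R}.
\end{lemma}

\begin{proof}
The entries of $\Phi$ are trigonometric polynomials in the position, so they are bounded and Lipschitz. Let $J$ be the bounded operator that equals $-\alpha^{-2}$ on the eigenspace of $\alpha$, and $\alpha^{-1}(\alpha-T)^{-1}$ on its orthogonal complement. Define the symmetric kernel
\begin{equation}\label{eq:R}
\cR(s,t)=\alpha^{-1}W(s,t)+\langle W_s,JW_t\rangle .
\end{equation}
The operator $\alpha(\alpha-T)J$ is the projection onto that complement, and $\langle W_s,\Phi\rangle=\alpha\Phi(s)$. Hence, for all $s$ and $t$,
\begin{equation}\label{eq:resolvent}
W(s,t)+\langle W_s,\cR(\cdot,t)\rangle=\alpha\cR(s,t)+\alpha\,\Phi(s)\cdot\Phi(t),\qquad\langle\Phi,\cR(\cdot,t)\rangle=0 .
\end{equation}

\emph{Step 1: approximate eigenvectors.} Put
\[
\Psi(s)=G_n\big(\cR(s,\cdot)\Phi\big),\qquad\Gamma=G_n(\Phi\Phi^T),\qquad U_i=\Phi(S_i)+n^{-1/2}\big(\Psi(S_i)+\eta_i\big).
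\]
We have $\Psi(S_i)\prec1$ and $\Gamma\prec1$ by Lemma~\ref{lem:moments}. Hoeffding's inequality, applied given the positions, yields $\eta_i\prec1$. We claim that
\begin{align}
\frac1n\sum_jA_{ij}\Phi(S_j)&=\alpha\Phi(S_i)+n^{-1/2}\big(G_n(W_{S_i}\Phi)+\alpha\eta_i\big)+O(1/n),\label{eq:one}\\
\frac1n\sum_jA_{ij}\Psi(S_j)&=T\Psi(S_i)+O_\prec(n^{-1/2}),\label{eq:two}\\
\frac1n\sum_jA_{ij}\eta_j&=O_\prec(n^{-1/2}).\label{eq:three}
\end{align}
Equation~\eqref{eq:one} follows from the definitions, with the error coming from $j=i$. In~\eqref{eq:two}, the contribution of the $E_{ij}$ is $O_\prec(n^{-1/2})$ by Hoeffding's inequality. Up to the term $j=i$, what remains is
\[
T\Psi(S_i)+n^{-1/2}\iint W(S_i,t)\,\cR(t,t')\,\Phi(t')\,G_n(dt)\,G_n(dt'),
\]
and the double integral is $O_\prec(1)$ by Lemma~\ref{lem:moments}. The left side of~\eqref{eq:three} equals $\alpha^{-1}n^{-3/2}\sum_{j\ne l}A_{ij}E_{jl}\Phi(S_l)$. Condition on the positions and on the edges at $i$. The terms with $l=i$ add up to $O(n)$. The other terms, grouped by the pair $\{j,l\}$, are independent, bounded and centered, so they add up to $O_\prec(n)$. This proves the claim.

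By~\eqref{eq:resolvent}, $G_n(W_s\Phi)+T\Psi(s)=\alpha\Psi(s)+\alpha\Gamma\Phi(s)$. Let $M=A/n$, and let $U$ be the matrix with rows $U_i$. Combining \eqref{eq:one}--\eqref{eq:three}, we obtain
\[
MU=U\Lambda+\mathcal E,\qquad\Lambda=\alpha\big(I+n^{-1/2}\Gamma\big),
\]
where all entries of $\mathcal E$ are $O_\prec(1/n)$.

\emph{Step 2: exact eigenvectors.} Let $\Pi=VV^T$ and $Y=(I-\Pi)U$, so that
\begin{equation}\label{eq:sylvester}
MY-Y\Lambda=(I-\Pi)\mathcal E .
\end{equation}
The matrix $\Lambda$ is symmetric, with eigenvalues $\alpha+o(1)$. On the range of $I-\Pi$, the spectrum of $M$ is a.a.s.\ at distance at least a constant from $\alpha$. Diagonalizing $\Lambda$ in~\eqref{eq:sylvester} gives $\|Y\|_F\le C\|\mathcal E\|_F\prec n^{-1/2}$.

The rows of $M$ have norm at most $n^{-1/2}$. The rows of $\Pi$ have norm $O(n^{-1/2})$, because $\Pi$ is the product of $M$ and a matrix of bounded operator norm. It follows from $Y\Lambda=MY-\mathcal E+\Pi\mathcal E$ that all entries of $Y$ are $O_\prec(1/n)$.

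The second identity in~\eqref{eq:resolvent} and Lemma~\ref{lem:moments} give
\[
\frac1n\sum_i\Phi(S_i)\Psi(S_i)^T=n^{-1/2}G_n(\Phi\Psi^T)\prec n^{-1/2},
\]
and Hoeffding's inequality gives $\frac1n\sum_i\Phi(S_i)\eta_i^T\prec n^{-1/2}$. Therefore
\[
N:=\tfrac1n(\Pi U)^T(\Pi U)=I+n^{-1/2}\Gamma+O_\prec(1/n).
\]
The columns of $n^{-1/2}\Pi UN^{-1/2}$ form an orthonormal basis of the range of $\Pi$, so this matrix equals $VQ^T$ for an orthogonal $Q$. Thus
\[
\sqrt n\,QV_i=\big(I-\tfrac12n^{-1/2}\Gamma\big)U_i+O_\prec(1/n).
\]
This is~\eqref{eq:expansion}, with $\Xi_n^0(s)=G_n(K(s,\cdot)\Phi)$ in place of $\Xi_n$.

\emph{Step 3: smoothing.} By~\eqref{eq:R}, the kernel $K$ also satisfies~\eqref{eq:modulus}. Lemma~\ref{lem:moments} then gives, for every $p\ge2$,
\[
\|\Xi^0_n(x,a)-\Xi_n^0(x',a)\|_p\le C_p\big(\|x-x'\|^{1/2}+n^{-1/2}\big),
\]
where $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Let $\Xi_n(x,a)$ be the average of $\Xi_n^0(\cdot,a)$ over the cube of side $1/n$ centered at $x$. Then
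\begin{equation}\label{eq:kolm}
\|\Xi_n(x,a)-\Xi_n(x',a)\|_p\le C_p\|x-x'\|^{1/2}.
\end{equation}
For $\|x-x'\|\ge1/n$ this follows from Minkowski's inequality. For $\|x-x'\|<1/n$, the two averaging densities differ by $O(n\|x-x'\|)$ in $L^1$, and on their supports $\Xi_n^0(\cdot,a)-\Xi_n^0(x,a)$ has $L^p$ norm $O(n^{-1/2})$. This gives the bound $O(n^{1/2}\|x-x'\|)$, which suffices.

We have $\Xi_n(s)-\Xi_n^0(s)=G_n(f_s)$ with $f_s$ bounded and $\|f_s\|_{L^2(P)}=O(n^{-1/2})$. By Lemma~\ref{lem:moments}, this difference is $O_\prec(n^{-1/2})$ at any fixed point and at all the points $S_i$. Hence~\eqref{eq:expansion} holds, and the finite-dimensional distributions of $\Xi_n$ converge to those of $\Xi$. The Kolmogorov--Chentsov criterion and~\eqref{eq:kolm} give the H\"older bound and tightness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Apply Lemma~\ref{lem:expansion} to $\alpha_0$ and $\alpha_1$, whose multiplicities are $r_0=1$ and $r_1=2d$, and mark the resulting objects with a superscript $(l)$, $l\in\{0,1\}$. Part (a) is immediate. Since $|\Phi_l|^2=r_l$, taking norms in~\eqref{eq:expansion} shows that the two coordinates of $B^{-1}\zeta_i$ are
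\[
r_l^{-1}\,\Phi_l(X_i)\cdot\big(\Xi^{(l)}_n(S_i)+\eta^{(l)}_i\big)+O_\prec(n^{-1/2}),\qquad l=0,1.
\]
Define $Z_n(x,a)=B\big(r_l^{-1}\Phi_l(x)\cdot\Xi_n^{(l)}(x,a)\big)_{l=0,1}$, and define $Z$ from $\Xi^{(0)},\Xi^{(1)}$ in the same way. Because $\Phi_1(x)\cdot\Phi_1(x')=2d\,\kappa(x-x')$, the terms $\eta_i^{(l)}$ produce $\varepsilon_i$. The conditional covariance of $\varepsilon_i$ is an empirical average of a bounded function, and it equals $B\Sigma B^T+O_\prec(n^{-1/2})$ by Lemma~\ref{lem:moments}. This proves (b), and also (c) except for~\eqref{eq:diff}.

For $a\ne b$ we have
\[
\big(W_{(x,a)}-W_{(x,b)}\big)(x',a')=k\,\Delta(x-x')\big(1(a'=a)-1(a'=b)\big).
\]
This function sums to zero over $a'$. On the space of such functions $T$ is convolution with $\Delta$, and by (ii) it does not have the eigenvalue $\alpha_l$. On this space, therefore, $\alpha_l^{-1}+TJ=(\alpha_l-T)^{-1}$. Since $\cR(s,\cdot)=(\alpha_l^{-1}+TJ)W_s$, the difference $\cR((x,a),\cdot)-\cR((x,b),\cdot)$ is the function displayed above with $R_l$ in place of $\Delta$. The other term of $K$ does not depend on the label. Substituting in~\eqref{eq:Xi} gives~\eqref{eq:diff}.
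\end{proof}

\section{Proof of Theorem~\ref{thm:polar}}\label{sec:polar}

A process of Brownian regularity with values in the plane is critical for hitting points, so a union bound is not enough. The general theorem of~\cite{DMX} assumes independent and identically distributed coordinates, which we do not have. We follow its strategy, with a zero-one law in place of its quantitative estimates.

\begin{lemma}\label{lem:polar}
Let $Y\colon[0,1]\to\R^2$ be a continuous centered Gaussian process with $\E|Y(t)-Y(s)|^2\le C|t-s|$. Suppose that $Y(t)=\sum_j\xi_jf_j(t)$ in $L^2$ for each $t$, where the $\xi_j$ are independent standard Gaussian variables and each $f_j\colon[0,1]\to\R^2$ is Lipschitz.
\begin{itemize}
\item[(a)] Almost surely, the range of $Y$ has zero area.
\item[(b)] If the covariance of $Y(t)$ is nonsingular for every $t$, then almost surely $Y$ has no zero.
\end{itemize}
\end{lemma}

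\begin{proof}
(a) For an interval $I=[s,s+|I|]$, put $\osc(I)=|I|^{-1/2}\diam Y(I)$. The processes
\[
Y_I(t)=|I|^{-1/2}\big(Y(s+t|I|)-Y(s)\big),\qquad t\in[0,1],
\]
satisfy the same bound on increments as $Y$. By the Kolmogorov--Chentsov criterion, their laws are tight in $C[0,1]$, and $\E\osc(I)^4\le C'$ uniformly in $I$.

Fix $\epsilon>0$. By tightness, finitely many balls of radius $\epsilon/2$ together carry mass at least $1/2$ under each of these laws. So there is $c_\epsilon>0$ such that every $Y_I$ lies in some ball of radius $\epsilon/2$ with probability at least $c_\epsilon$. By Anderson's inequality, a centered Gaussian measure gives the ball centered at $0$ at least as much mass as any of its translates. Hence $\PP(\osc(I)\le\epsilon)\ge c_\epsilon$ for all $I$.

Let $t$ be nondyadic, and let $I_N(t)$ be the dyadic interval of length $2^{-N}$ that contains it. By Fatou's lemma, $\liminf_N\osc(I_N(t))\le\epsilon$ with probability at least $c_\epsilon$. Removing finitely many terms from the series changes $\osc(I_N(t))$ by $O(2^{-N/2})$. By Kolmogorov's zero-one law, the lower limit is therefore almost surely constant. As $\epsilon$ is arbitrary,
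\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}\osc(I_N(t))=0\quad\text{almost surely.}
\end{equation}

Now fix $\epsilon$ and $N$. Call a dyadic interval $I$ of length at least $2^{-N}$ \emph{slow} if $\osc(I)\le\epsilon$. Partition $[0,1]$ into the maximal slow intervals and the intervals of length $2^{-N}$ that lie in no slow interval. The area of $Y(I)$ is at most $\osc(I)^2|I|$. Using the Cauchy--Schwarz inequality for the intervals of the second kind, we find that the expected area of the range is at most
\[
\epsilon^2+\sqrt{C'}\int_0^1\PP\big(\osc(I_j(t))>\epsilon\text{ for all }j\le N\big)^{1/2}\,dt .
\]
By~\eqref{eq:liminf}, the integral tends to $0$ as $N\to\infty$. Letting $\epsilon\to0$ proves (a).

(b) Fix $t_0$. The vectors $f_j(t_0)$ span $\R^2$. After renumbering, the matrix $D(t)=[f_1(t)\ f_2(t)]$ is invertible on a closed interval $I$ that is a neighborhood of $t_0$ in $[0,1]$. Write $Y=D\xi+Y_0$, where $\xi=(\xi_1,\xi_2)^T$ is independent of $Y_0$. If $Y$ vanishes somewhere in $I$, then $\xi$ lies in the range of $-D^{-1}Y_0$ on $I$. That process satisfies the hypotheses of (a), so its range has zero area. The range is independent of $\xi$, which has a density, so the event has probability zero. Finitely many such intervals cover $[0,1]$.
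\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polar}]
For $a\ne b$, let $Y(t)=Z(x+te_j,a)-Z(x+te_j,b)$. The bound on increments follows from~\eqref{eq:Xi}, since $K$ satisfies~\eqref{eq:modulus}. Expand $G^a-G^b$ in the real trigonometric basis of the functions of mean zero. By~\eqref{eq:diff}, this gives a series for $Y$ whose coefficient functions are trigonometric polynomials. The covariance of $Y(t)$ is
\[
2k\,B\Big(\int gg^T-\int g\int g^T\Big)B^T,
\]
which is nonsingular by (iii). Lemma~\ref{lem:polar}(b) now applies to each pair $a\neq b$.
\end{proof}

\section{Consistency of Algorithms~\ref{alg:link}, \ref{alg:sheet} and~\ref{alg:vote}}\label{sec:consistency}

We call a family of random quantities \emph{negligible} if it is $O_\prec(n^{-c})$ for some fixed $c>0$. A negligible quantity is a.a.s.\ smaller than any fixed power of $h$. We will often use the fact that $|\Phi_1(x)-\Phi_1(x')|$ depends only on $x-x'$ and lies between two positive multiples of $\|x-x'\|$.

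\begin{proof}[Proof of Theorem~\ref{thm:circle}]
(a) For $z\ge1$,
\[
\widehat F_0(z)=\frac{\sin(2\pi r_{in}z)+(k-1)\sin(2\pi r_{out}z)}{k\pi z}.
\]
The numerator is positive at $z=1$. By recurrence of rotations of $\T^2$, it is positive for infinitely many $z$. So $T$ has infinitely many positive eigenvalues, and a.a.s.\ $\lambda_m\ge cn$ for some $c>0$. For $l\le m$, the equation $v_l=Av_l/\lambda_l$ and the Cauchy--Schwarz inequality give $\sqrt n\,|v_l(i)|\le1/c$. If rows $i$ and $j$ of $A$ differ in $N$ places, the same equation then gives
\[
\sqrt n\,|v_l(i)-v_l(j)|\le\frac{N}{c^2n}.
\]
A.a.s., consecutive members $i,j$ of a community are within $C_1\log n/n$ of each other on the circle, and every arc of length $2C_1\log n/n$ contains $O(\log n)$ positions. Rows $i$ and $j$ can differ only at $i$, at $j$, and at vertices within $C_1\log n/n$ of one of the four points $X_i\pm r_{in}$, $X_i\pm r_{out}$. Thus $N=O(\log n)$, which proves (a).

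(b) Suppose first that $\alpha_1>\beta$, so that (i)--(iii) hold by Lemma~\ref{lem:step}. Let $\sigma_i\ne\sigma_j$ and $|\mathbf p_i-\mathbf p_j|\le hn^{-1/2}$. Then $|\zeta_i-\zeta_j|\le h$ by~\eqref{eq:coords}, and $\|X_i-X_j\|$ is negligible by Theorem~\ref{thm:limit}(a). Parts (b) and (c) of that theorem give $\sep(Z_n,X_i)\le2h$. On the other hand, $\min_x\sep(Z_n,x)$ converges in distribution to $\min_x\sep(Z,x)$, which is almost surely positive by Theorem~\ref{thm:polar}. So a.a.s.\ there is no such pair $i,j$.

Suppose now that $\alpha_1\le\beta$. By Lemma~\ref{lem:step}, the number of eigenvalues of $T$ that are at least $\beta$ is $k$ if $\alpha_1<\beta$, and $k+2$ if $\alpha_1=\beta$. Hence the embedding uses all the eigenvectors associated with $\beta$. Apply Lemma~\ref{lem:expansion} with $\alpha=\beta$, choosing $\Phi$ to contain an orthonormal basis of the functions of the label with mean zero. Then $|\Phi(x,a)-\Phi(x',b)|\ge\sqrt{2k}$ for $a\ne b$, so different communities are at distance at least $\sqrt{2k}-o(1)$.

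(c) Run single linkage on the points $y_i\in\R^2$. Let $t$ be the smaller of $C\log n/n$ and the distance at which the last merger occurs. Let $\mathcal K_a$ be the union of all segments $[y_i,y_j]$ of length at most $t$ with $\sigma_i=\sigma_j=a$, including the degenerate ones.

Suppose that (a) holds and that the output is $\sigma$. Before the last merger one community was split in two, so by (a) the last merger occurs at distance $t$. Hence each $\mathcal K_a$ is path connected, and points of different communities are at least $t$ apart. Also $t>0$ a.a.s., by Theorem~\ref{thm:limit}(a).

We claim that $\mathcal K_1$ and $\mathcal K_2$ are then disjoint. If a segment of each passes through a point $o$, their endpoints nearest to $o$ are within $t$ of each other. Equality must hold, so both segments have length $t$, have midpoint $o$, and lie on one line. They then have the same endpoints, which contradicts $t>0$.

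It remains to show that a.a.s.\ $\mathcal K_1$ and $\mathcal K_2$ cannot be both path connected and disjoint. Map the punctured plane into the cylinder $\T\times\R$ by the continuous injection
\[
y\mapsto\Big(\frac{\arg(Qy)}{2\pi},\ \sqrt n\Big(\frac{|y|}{\sqrt2}-1\Big)\Big).
\]
The image of each of our segments has diameter $O(\log n/\sqrt n)$. By Theorem~\ref{thm:limit}, the images of $\mathcal K_1$ and $\mathcal K_2$ converge jointly in distribution, in the Hausdorff metric, to the graphs of $f_1$ and $f_2$, where $f_a$ is the second coordinate of $Z(\cdot,a)$. By Lemma~\ref{lem:signs}, there are almost surely three disjoint closed arcs such that $f_1-f_2$ has strictly opposite signs at the two ends of each. By the portmanteau theorem, it is enough to show that any two path connected sets sufficiently close to the graphs of such functions must meet.

Say that a set \emph{crosses} an arc if it contains a path that stays in the strip over the arc and joins its two sides. A set close to a graph has points over each of the three complementary arcs. If it is path connected, it must cross at least two of the three arcs. So both sets cross a common arc. The vertical order of the two crossing paths on one side of the strip is opposite to their order on the other side. Hence the paths meet.
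\end{proof}

We turn to Algorithms~\ref{alg:sheet} and~\ref{alg:vote}. The matrix $B$ makes the edge noise asymptotically rotation invariant, so that its complex moments almost vanish. The next lemma expresses this.

\begin{lemma}\label{lem:average}
Assume (i) and (ii), and fix an integer $q\ge1$. Let $t_1,\dots,t_n\in[0,1]$ be determined by the positions and by the edges at one given vertex $i$. Then
\[
\sum_jt_j\big(\zeta_j^q-Z_n(S_j)^q\big)\prec\sqrt n,
\]
uniformly over polynomially many choices of $i$ and of the weights.
\end{lemma}

\begin{proof}
For hard models this follows at once from Theorem~\ref{thm:limit}. For soft models, let $\varepsilon_j'$ be $\varepsilon_j$ without the term that contains $E_{ji}$. Since $Z_n(S_j)\prec1$ and $\varepsilon_j\prec1$, we may drop the term $j=i$ and replace $\zeta_j$ by $Z_n(S_j)+\varepsilon'_j$, at a total cost of $O_\prec(\sqrt n)$.

Condition on the positions and on the edges at $i$. The complex variable $\varepsilon_j'$ is a sum of independent centered terms of size $O(n^{-1/2})$, with real covariance $I+O_\prec(n^{-1/2})$. Its first cumulant is zero, its second cumulant $\E(\varepsilon_j')^2$ is $O_\prec(n^{-1/2})$, and its higher cumulants are $O(n^{-1/2})$. Hence $\E(\varepsilon_j')^l\prec n^{-1/2}$ for $1\le l\le q$. By the binomial formula, the conditional mean of our sum is $O_\prec(\sqrt n)$.

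Resampling one of the remaining edges changes only two summands, each by $O_\prec(n^{-1/2})$ in conditional $L^p$ norm. There are fewer than $n^2$ such edges. By~\eqref{eq:resample} and Markov's inequality, the sum is within $O_\prec(\sqrt n)$ of its conditional mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Step 1: the multiset $\mathcal C_i$ locates the sheets.} Let
\[
\omega^0_{ij}=\big(1-|\Phi_1(X_i)-\Phi_1(X_j)|/\rho\big)_+ .
\]
By Hoeffding's inequality, $\sum_{j:\sigma_j=a}\omega^0_{ij}=N/k+O_\prec(\sqrt n)$, where $N$ is of order $n\rho^d$ and does not depend on $i$ or $a$. By Theorem~\ref{thm:limit}(a),
\[
\frac1N\sum_j|\omega_{ij}-\omega_{ij}^0|\prec n^{-1/2}\rho^{-d-1}=n^{-1/4}.
\]
Whenever $\omega^0_{ij}>0$, we have $Z_n(S_j)-Z_n(X_i,\sigma_j)\prec\rho^{1/3}$. Lemma~\ref{lem:average} with $t_j=\omega^0_{ij}$ now gives
\[
\sum_{w\in\mathcal C_i}w^q=\sum_{a=1}^kZ_n(X_i,a)^q+O_\prec\big(n^{-1/4}+\rho^{1/3}\big),\qquad q=1,\dots,k.
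\]
By Newton's identities, the monic polynomials whose roots are these two multisets have coefficients that are $O_\prec(1)$ and differ negligibly. We apply Ostrowski's theorem \cite[Section~VIII.2]{Bha}: if two monic polynomials of degree $k$ have coefficients bounded by $L\ge1$ that differ by at most $\epsilon$, their roots can be matched within distance $C_kL\epsilon^{1/k}$. It follows that we may enumerate $\mathcal C_i=\{w_{i1},\dots,w_{ik}\}$ so that
\begin{equation}\label{eq:roots}
w_{ia}-Z_n(X_i,a)\quad\text{and}\quad\delta_i-\sep(Z_n,X_i)\quad\text{are negligible.}
\end{equation}

\emph{Step 2: the graph $H$ does not mix the sheets.} Let $H_0$ be the graph on the good vertices in which $i$ and $j$ are adjacent if $|y_i-y_j|\le\rho$. For such a pair, $w_{ia}-w_{ja}$ is negligible by~\eqref{eq:roots} and the H\"older bound. So a.a.s.\ $|w_{ia}-w_{ja}|<h$, and $|w_{ia}-w_{jb}|>2h-h=h$ for $b\ne a$. Thus $H$ is the disjoint union of $k$ copies of $H_0$, one for each label.

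\emph{Step 3: the graph $H_0$ has a component with $n-o(n)$ vertices.} Let $i_1,i_2$ be independent uniformly random vertices. The empirical distribution of the $S_i$ converges weakly to $P$ in probability. Therefore $(Z_n,S_{i_1},S_{i_2})$ converges in distribution to $(Z,S,S')$, where the three entries are independent and $S,S'$ have law $P$.

For $x,x'\in\T^d$, let $\mathcal L(x,x')$ be the union of the $d$ circles
\[
\{(x_1',\dots,x_{j-1}',t,x_{j+1},\dots,x_d):t\in\T\},\qquad j=1,\dots,d.
\]
This set is connected, contains $x$ and $x'$, and depends continuously on them. By Theorem~\ref{thm:polar} and Fubini's theorem, the minimum of $\sep(Z_n,\cdot)$ over $\mathcal L=\mathcal L(X_{i_1},X_{i_2})$ converges in distribution to a positive random variable. So it exceeds $5h$ a.a.s. By~\eqref{eq:roots} and the H\"older bound, every vertex $j$ within distance $\rho$ of $\mathcal L$ then has $\delta_j>4h$.

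For a small constant $c>0$, a.a.s.\ any two vertices within distance $3c\rho$ satisfy $|y_i-y_j|\le\rho$, and every point of $\T^d$ is within $c\rho$ of a vertex. Walking along $\mathcal L$, we see that a.a.s.\ $i_1$ and $i_2$ are connected in $H_0$. Given $H_0$, the probability of this event is at most the proportion of vertices in its largest component. That proportion therefore tends to $1$ in probability.

By Step 2, this component is a.a.s.\ the set $\cG$. After a permutation of $H_1,\dots,H_k$, the numbers $w_{ia}$ of Algorithm~\ref{alg:sheet} are those of~\eqref{eq:roots}. Since $\delta_{i_1}>4h$ a.a.s., all but $o(n)$ vertices $j$ lie in $\cG$ and have $\theta_j=1$.

\emph{Step 4: proof of (a) and (b).} In a hard model $\zeta_i-w_{i\sigma_i}$ is negligible, so a.a.s.\ $\hat\sigma_i=\sigma_i$ for all $i\in\cG$. This proves (a).

Consider a soft model. Given the positions and $i_1\ne i_2$, the sums $\varepsilon_{i_1}$ and $\varepsilon_{i_2}$ share only one edge. By the Lindeberg central limit theorem, the convergence in Step 3 holds jointly with that of $(\varepsilon_{i_1},\varepsilon_{i_2})$ to a pair $(\mathcal N,\mathcal N')$ of standard Gaussian vectors, independent of each other and of $(Z,S,S')$. For a permutation $\pi$ of $[k]$, let $\chi_i=1(\hat\sigma_i=\pi(\sigma_i))$. For $f\in C(\cS)$, let
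\[
\mathcal A_\pi(f)=\frac1k\sum_{a=1}^k\int_{\T^d}\PP\Big(\argmin_b|f(x,a)+\mathcal N-f(x,b)|=\pi(a)\Big)\,dx .
\]
Almost surely, $\sep(Z,x)>0$ for almost every $x$. So $\mathcal A_\pi$ is almost surely continuous at $Z$, and ties have probability zero in the limit. Hence $(\chi_{i_1},\chi_{i_2},\mathcal A_\pi(Z_n))$ converges in distribution to $(\chi,\chi',\mathcal A_\pi(Z))$, where, given $Z$, the indicators $\chi$ and $\chi'$ are independent with mean $\mathcal A_\pi(Z)$. It follows that
\[
\E\Big(\frac1n\sum_i\chi_i-\mathcal A_\pi(Z_n)\Big)^2=\E\big[(\chi_{i_1}-\mathcal A_\pi(Z_n))(\chi_{i_2}-\mathcal A_\pi(Z_n))\big]\to0 .
\]
The loss therefore converges in distribution to $1-\max_\pi\mathcal A_\pi(Z)$. The center nearest to $w$ maximizes $\varphi(w-Z(x,a))$, so the identity permutation attains the maximum, and we obtain~\eqref{eq:loss}. When the centers are distinct, the inner integral in~\eqref{eq:loss} lies strictly between $1$ and $k$. This proves (b).

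\emph{Step 5: proof of (c).} Divide $\T^d$ into $O(\rho^{-d})$ congruent cubes of side at most $c\rho$. Call a cube \emph{active} if it contains a vertex $j_0\in\cG$ with $\theta_{j_0}>0$, that is, with $\delta_{j_0}>3h$. Only active cubes contribute to the vote.

By~\eqref{eq:roots}, the numbers $w_{ja}$ and $\delta_j$ vary negligibly within a cube. Hence every vertex $j$ of an active cube is good and adjacent to $j_0$ in $H_0$, so it lies in $\cG$. Since $1/h=\log n$, the coefficients of the polynomial $\theta_jL_{ja}$ are $O_\prec(1)$ and differ negligibly from those of $\theta_{j_0}L_{j_0a}$. We replace the former by the latter, and apply Lemma~\ref{lem:average} to each cube $\mathcal Q$ with $t_j=A_{ij}1(X_j\in\mathcal Q)$. For some $c'>0$, this gives
\[
\sum_{j\in\cG}A_{ij}\theta_j\big(L_{ja}(\zeta_j)-L_{ja}(Z_n(S_j))\big)\prec n^{1-c'}+\rho^{-d}\sqrt n .
\]
Here $\rho^{-d}\le n^{1/4}$. Moreover $L_{ja}(w_{jb})=1(a=b)$, so $L_{ja}(Z_n(S_j))-1(\sigma_j=a)$ is negligible for $j\in\cG$. By the end of Step 3, uniformly in $i$ and $a$,
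\[
\sum_{j\in\cG}A_{ij}\theta_jL_{ja}(\zeta_j)=\sum_{j:\sigma_j=a}A_{ij}+o(n)
\]
in probability. Given $X_i$, the last sum has independent terms. It equals $n\mu_{in}/k+O_\prec(\sqrt n)$ if $a=\sigma_i$, and $n\mu_{out}/k+O_\prec(\sqrt n)$ otherwise. As $\mu_{in}>\mu_{out}$, a.a.s.\ $\sigma_i'=\sigma_i$ for every $i$.
\end{proof}

\section{Final remarks}\label{sec:final}

An eigenvector whose limit ignores the labels may still help to determine them. In the dense SGBM, $2d+1$ such eigenvectors are enough, and this number depends neither on $k$ nor on the depth of the informative eigenvalue. The information lies in the sampling fluctuation, which a Davis--Kahan bound treats as an error term. We have proved no rates of convergence, and we expect the algorithms of~\cite{AAHMS,ASV} to perform better on graphs of moderate size whenever the informative eigenvectors are available. The following questions remain open.
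\begin{enumerate}
\item[(1)] A planar Brownian path comes within $\epsilon$ of a given point with probability of order $1/\log(1/\epsilon)$. When the geometry leads, is the failure probability of Algorithm~\ref{alg:link} with $m=3$ of order $1/\log n$?
\item[(2)] For the GBM with $d\ge2$, do $v_1,\dots,v_{2d+1}$ give strong consistency without a vote?
\item[(3)] Algorithm~\ref{alg:sheet} uses two of the $d+1$ directions normal to the embedded torus. For soft models, how much can the others reduce the loss~\eqref{eq:loss}?
\item[(4)] Can the sheets be followed in the inhomogeneous latent spaces of~\cite{ASV}, where the normal directions would have to be estimated from the data?
\end{enumerate}

\appendix
\section{Auxiliary Results}

Let $\xi$ be a function of finitely many independent random variables, and let $\xi^{(e)}$ be its value after the $e$-th variable is resampled. For $p\ge2$,
\begin{equation}\label{eq:resample}
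\|\xi-\E\xi\|_p\le C_p\Big(\sum_e\|\xi-\xi^{(e)}\|_p^2\Big)^{1/2}.
\end{equation}
Indeed, the $e$-th increment of the Doob martingale of $\xi$ is a conditional expectation of $\xi-\xi^{(e)}$, so~\eqref{eq:resample} follows from the inequalities of Burkholder, Minkowski and Jensen.

\begin{lemma}\label{lem:moments}
For bounded measurable $f$ on $\cS$, bounded measurable $\psi$ on $\cS^2$, and $p\ge2$,
\[
\|G_n(f)\|_p\le C_p\big(\|f\|_{L^2(P)}+n^{-1/2}\sup|f|\big),\qquad\Big\|\iint\psi\,dG_n\,dG_n\Big\|_p\le C_p\sup|\psi| .
\]
The same bounds hold if $f$ and $\psi$ also depend on one sample point $S_i$, with the right sides maximized over its value.
\end{lemma}

\begin{proof}
Since the communities have equal sizes, $G_n=n^{-1/2}\sum_j(\delta_{S_j}-P_j)$, where $P_j$ is the law of $S_j$. The first bound follows from Bernstein's inequality.

For the second, let $\sup|\psi|=1$ and expand the double integral as a sum over pairs of indices. Only the diagonal terms have nonzero mean, so the mean is $O(1)$. The terms that involve a given index $j$ add up to $O(1/n)$ plus $1/n$ times a sum of $n-1$ bounded variables, which are independent and centered given $S_j$. Their total has $L^p$ norm $O(n^{-1/2})$, and~\eqref{eq:resample} applies.

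Finally, replace $S_i$ by an independent copy inside $G_n$. This changes $G_n(f)$ by at most $2n^{-1/2}\sup|f|$. It changes the double integral by $O(\sup|\psi|)$, because $G_n$ has total variation at most $2\sqrt n$. Conditioning on $S_i$ gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:step}
Let $F_{in}=p_{in}1(\|x\|\le r_{in})$ and $F_{out}=p_{out}1(\|x\|\le r_{out})$ be distinct, with $0<p_{out}\le p_{in}\le1$ and $0<r_{out}\le r_{in}<1/2$. Then $\alpha_0>\alpha_1>|\widehat F_0(z)|$ for $z\notin\{0,\pm e_1,\dots,\pm e_d\}$, and $\alpha_0>\beta>|\widehat\Delta(z)|$ for $z\ne0$. If $\alpha_1>\beta$, then conditions (i)--(iii) hold.
\end{lemma}

\begin{proof}
The indicator of $\{\|x\|\le r\}$ has Fourier coefficients $(2r)^d\prod_j\sinc(2\pi rz_j)$, where $\sinc t=(\sin t)/t$. For $0<t<\pi$ and integers $l\ge2$, we have $|\sinc(lt)|<\sinc t<1$. This gives the inequalities for $F_0$. Those for $\Delta$ hold because $\mu_{out}>0$ and $\Delta$ is nonnegative and nonzero. Thus (ii) holds if $\alpha_1>\beta$, and (i) is clear.

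For (iii), suppose that $c_0R_0+c_1\kappa R_1$ is constant almost everywhere. By the definition of $R_l$,
\begin{equation}\label{eq:renewal}
\alpha_lR_l=\Delta+\Delta*R_l ,
\end{equation}
and the convolution is continuous. So $(c_0/\alpha_0+c_1\kappa/\alpha_1)\Delta$ agrees almost everywhere with a continuous function. Since $\Delta$ jumps across $\|x\|=r_{in}$ and $\|x\|=r_{out}$, we get
\begin{equation}\label{eq:jump}
c_0/\alpha_0+c_1\kappa(x)/\alpha_1=0\quad\text{whenever }\|x\|\in\{r_{in},r_{out}\}.
\end{equation}
If $r_{in}\ne r_{out}$ or $d\ge2$, then $\kappa$ is not constant on this set, and so $c_0=c_1=0$.

Suppose that $d=1$ and $r_{in}=r_{out}=r$. Iterating~\eqref{eq:renewal} gives $\alpha_l^2R_l=\alpha_l\Delta+\Delta*\Delta+\Delta*\Delta*R_l$. Near $0$ the first term is constant and the last is continuously differentiable, while $\Delta*\Delta$ has a corner at $0$. Hence $c_0/\alpha_0^2+c_1/\alpha_1^2=0$. Together with~\eqref{eq:jump}, this gives $c_1(\cos2\pi r-\alpha_0/\alpha_1)=0$. As $\alpha_0>\alpha_1$, again $c_0=c_1=0$.
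\end{proof}

\begin{lemma}\label{lem:signs}
Consider the GBM with $d=1$ and $\alpha_1>\beta$. Let $Y$ be the second coordinate of $Z(\cdot,1)-Z(\cdot,2)$. Almost surely, there are three disjoint closed arcs such that $Y$ has strictly opposite signs at the two ends of each.
\end{lemma}

\begin{proof}
The derivative of $\Delta$ is a combination of point masses at the four distinct points $\pm r_{in},\pm r_{out}$. So $(\Delta*R_1)'$ is a combination of translates of $R_1$. By~\eqref{eq:renewal}, $R_1$ is bounded. It follows in turn that $\Delta*R_1$ is Lipschitz, that $R_1$ has bounded variation, and that $(\Delta*R_1)'$ has bounded variation. Therefore
\[
d(\kappa R_1)=\sum_{j=1}^4c_j\delta_{t_j}+f(t)\,dt,
\]
where $f$ has bounded variation, the $t_j$ are the four points above, and $|c_j|=|\cos2\pi t_j|/(k\alpha_1)$. At most one of the radii equals $1/4$, so some $c_j$ is nonzero.

We may write $G^1-G^2=\sqrt{2/k}\,d\mathsf b$, where $\mathsf b$ is a standard Brownian bridge, extended periodically. Integration by parts in~\eqref{eq:diff} gives
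\[
Y(x)=\sqrt{2k}\Big(\sum_{j=1}^4c_j\mathsf b(x-t_j)+(f*\mathsf b)(x)\Big).
\]
The last term is Lipschitz. Over disjoint arcs, the increments of $\mathsf b$ are independent Brownian motions up to a common random linear drift. Hence, on each short arc, $Y$ is a positive multiple of a Brownian motion $\mathsf w$ plus a random Lipschitz function.

Call $x_0$ a point of increase of $Y$ if $Y(s)\le Y(x_0)\le Y(t)$ for all $s<x_0<t$ close to $x_0$. Such a point would also be a point of increase of $x\mapsto\mathsf w(x)+Lx$ for some integer $L$. Brownian motion almost surely has no point of increase, by the theorem of Dvoretzky, Erd\H os and Kakutani \cite[Theorem~5.14]{MP}. By the Cameron--Martin theorem, the same is true after adding a linear drift. So almost surely $Y$ has no point of increase.

The measure $d(\kappa R_1)$ has total mass zero, so $\int_\T Y=0$. Also $Y(0)\ne0$ almost surely. Thus there are $s<t<s+1$ with $Y(s)<0<Y(t)$. Let $x_0=\inf\{x>s:Y(x)>0\}$. Then $Y(x_0)=0$ and $Y\le0$ on $[s,x_0]$. Since $x_0$ is not a point of increase, $Y(t')<0$ for some $t'\in(x_0,t)$. By the choice of $x_0$, $Y(s')>0$ for some $s'\in(x_0,t')$. Slightly shrinking $[s,s']$, $[s',t']$ and $[t',t]$ gives the three arcs.
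\end{proof}

\end{document}
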